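\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nmin}{n_{\mathsf{min}}}
\newcommand{\nmaj}{n_{\mathsf{maj}}}
\newcommand{\pmin}{\mathsf{P}_{\mathsf{min}}}
\newcommand{\pmaj}{\mathsf{P}_{\mathsf{maj}}}
\newcommand{\ptest}{\mathsf{P}_{\mathsf{test}}}
\newcommand{\Etest}{\E_{\mathsf{test}}}
\newcommand{\capa}{\mathsf{Cap}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Rate}{\mathsf{Rate}}
\newcommand{\mm}{\mathfrak{M}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Memorization Capacity Determines When\\ Undersampling is Minimax Optimal}}
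\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under label shift with Lipschitz class-conditional densities, discarding the surplus majority samples is known to be minimax optimal. This leaves open which models can make use of those samples. We answer this question for every hypothesis class, imbalance ratio and noise level, in the distribution-free setting. Let $\capa(r)$ measure how many minority labels the class can memorize when labels are assigned at random in the ratio $r:1$. If the best hypothesis has balanced error at most $L$, we show that the minimax excess risk is governed by $\inf_{r\le \nmaj/\nmin}\{\capa(r)/\nmin+rL\}$. The characterization holds up to an additive $1/\nmin$ and one logarithmic factor, and we show that this factor is unavoidable. We then compute the capacity of standard models. For data separated with a margin by a H\"older, Sobolev or Mat\'ern kernel function, we find the minimax risk up to constants. The effective sample size is a weighted geometric mean $\nmin^{1-\theta}\nmaj^{\theta}$, with $\theta=\min\{1,2/\beta\}$ for H\"older smoothness $\beta$. Undersampling is thus polynomially suboptimal for these models, while it remains nearly optimal for high-dimensional linear classifiers and whenever the noise is large.
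\end{abstract}

\section{Introduction}

Training sets often contain far more examples of one class than of another, even though the classifier will be judged on both classes equally. The simplest response is to \emph{undersample}, keeping only as many majority examples as there are minority examples. This baseline is hard to beat on several benchmarks \cite{IAPL22}. Chatterji, Haque and Hashimoto \cite{CHH22} offered an explanation. When the class-conditional densities are Lipschitz on $[0,1]$, the minimax excess risk is of order $\nmin^{-1/3}$ however large $\nmaj$ is, and an undersampled estimator attains it. They concluded that doing better requires further structure, and left open which structure suffices.

Their hard instances have Bayes error close to $1/2$. When an accurate classifier exists, majority data can say a great deal about the minority class, because a region that a huge majority sample avoids is cheap to assign to the minority. This suggests the following question:
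\begin{center}
\emph{For which models can majority samples replace minority samples,\\ and at what rate of exchange?}
\end{center}
The answer is given by a simple experiment. Label a set of points at random, with $r$ majority labels for each minority label, and ask how many of the minority labels the model can memorize. We call this number $\capa(r)$. At $r=1$ it is of the order of the VC dimension $d$. Majority samples help to the extent that it decays with $r$.

\paragraph{Our contributions.} Let $\rho=\nmaj/\nmin$, and suppose that some hypothesis has balanced error at most $L$. We show that for every hypothesis class the minimax excess risk is
\[
\inf_{r\le\rho}\Big\{\frac{\capa(r)}{\nmin}+rL\Big\},
\]
up to an additive $1/\nmin$ and a factor of $\log\nmin$ (Theorems~\ref{t:lower} and~\ref{t:main}). The logarithm cannot be removed (Theorem~\ref{t:log}). The minimizing $r$ tells us how far to undersample. Without noise, the number of minority samples needed for a fixed small error is $\capa(\rho)+1$ up to constants, against $d$ for undersampling. With noise, all but $\nmin+O(d/L)$ majority samples can be discarded.

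The gain does not require an algorithm tailored to the class. One procedure obtains it for every class, and it accesses the class only through the minimal training error on partly relabeled datasets (Theorem~\ref{t:upper}).

We also compute the capacity of smooth, kernel and linear classifiers with a margin (Table~\ref{tab}). For the smooth and kernel classes we determine the noiseless minimax risk up to constants, for all sample sizes (Theorem~\ref{t:smooth}). Up to H\"older smoothness two, a majority sample is a full substitute for a minority sample. Beyond two, the effective sample size is a geometric mean of the two sample sizes.

\begin{table}[ht]
\centering
\caption{The factor by which an imbalance ratio $\rho$ reduces the number of minority samples needed, relative to undersampling. The data are separable with margin $\gamma$ in dimension $D$. Entries hold up to constants as long as the capacity exceeds a constant.}\label{tab}
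\smallskip
\begin{tabular}{|l|c|}
\hline
Model & $d/\capa(\rho)$\\
\hline
Linear, $D\gamma^2\ge\log 2\rho$ & $1$\\
Linear, $D\gamma^2=1$ and $\rho$ large & $\log\rho/\log\log\rho$\\
Laplace kernel & $\rho^{1/(D+1)}$\\
H\"older, $\beta>2$ & $\rho^{2/\beta}$\\
H\"older, $\beta\le2$ & $\rho$\\
\hline
\end{tabular}
\end{table}

\section{Related work}

Beyond \cite{CHH22}, rates that scale with the number of minority samples have been obtained for nearest neighbor rules \cite{HCYL22} and for balanced empirical risk minimization \cite{ASP24}. Xia and Klusowski \cite{XK26} bound the excess risk of several rebalancing methods. Other work analyzes resampling for linear classifiers under specific data models \cite{CAAL23,LPCM24}. Kalan and Kpotufe \cite{KK24} classify the distribution-free rates for the Neyman--Pearson objective. None of these results determines how the minimax balanced risk of a given class depends jointly on the two sample sizes.

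For $L=0$ our setting is the two-oracle form of PAC learning \cite{KLPV87}, and its two extremes are classical. With equal sample sizes the VC dimension governs the risk \cite{BEHW89,EHKV89}. Learning from one class alone \cite{Nat87,Kiv95} is governed by a one-sided form of what is now called the star number \cite{HY15}. Trade-offs between the two kinds of mistakes have been studied in online learning \cite{HLL00}. To our knowledge, the trade-off between the two sample sizes has not been characterized before. We express margin conditions through the partial concept classes of Alon, Hanneke, Holzman and Moran \cite{AHHM21}.

Measuring capacity with random labels goes back to Cover \cite{Cov65}, and Gardner \cite{Gar88} considered biased patterns. Our definition is an imbalanced relative of offset Rademacher complexity \cite{LRS15}. Our weak learner adapts the hybrid argument that Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} used to turn refutation into learning. Predictors built from the answers of an empirical risk oracle also appear in \cite{CS11,DG24}. Our boosting step combines logistic filtering \cite{BS07} with a time-dependent potential in the spirit of \cite{Fre95}. For smooth classes we use the adaptive partitions of Birman and Solomjak \cite{BS67} and Minty's change of variables for monotone sets \cite{Min62}.

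\section{Setting}

\subsection{Problem setup}

We use the label shift model of \cite{CHH22} on an arbitrary feature space $\cX$. The training set $\cS$ consists of $\nmaj$ independent draws from a distribution $\pmaj$, labeled $1$, and $\nmin$ independent draws from $\pmin$, labeled $-1$. We assume $\nmaj\ge\nmin\ge2$ and write $\rho=\nmaj/\nmin$. The test distribution $\ptest$ gives the two classes equal weight, so the risk of a classifier $f$ is
\[
R(f)=\tfrac12\pmaj(f(x)\ne1)+\tfrac12\pmin(f(x)\ne-1).
\]

Structure is described by a class $\cH$ of hypotheses $h:\cX\to\{-1,1,\star\}$, where $\star$ always counts as an error. Ordinary hypothesis classes never take the value $\star$. Margin classes take it on points inside the margin. The VC dimension $d$ is the largest size of a set on which $\cH$ realizes all $\pm1$ patterns, and in the general theorems we assume $3\le d<\infty$. For a \emph{noise level} $L\in[0,1/2]$, let $\cP(L)$ be the set of all pairs $(\pmaj,\pmin)$ such that $R(h)\le L$ for some $h\in\cH$.

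The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. We make the customary measurability assumptions. All of our lower bounds use finitely supported distributions.

\subsection{Memorization capacity}

For a finite sequence $Z$ of labeled points, let $\Err(Z)$ be the smallest number of errors that a member of $\cH$ makes on $Z$. For $r\ge1$, an \emph{$r$-random label} equals $-1$ with probability
\[
p=\frac1{1+r}
\]
and equals $1$ otherwise. The \emph{memorization capacity} of $\cH$ at ratio $r$ is
\begin{equation}\label{e:cap}
\capa(r)=\sup_{m\ge0}\ \sup_{x_1,\dots,x_m\in\cX}\ \E\Big[\#\{i:y_i=-1\}-4\,\Err\big((x_i,y_i)_{i\le m}\big)\Big],
\end{equation}
where the $y_i$ are independent $r$-random labels and the points may repeat. The expectation is positive only if $\cH$ makes less than a quarter as many errors as the rule that always predicts the majority label.

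For $0<r<1$ we set $\capa(r)=\capa(1)/r$. This convention lets one formula cover large noise as well. The capacity is nonincreasing in $r$, and $\capa(1)\asymp d$ (Lemma~\ref{l:cap}).

\section{Lower bounds on the minimax excess risk}

\paragraph{Minimax excess risk.} An algorithm $\cA$, possibly randomized, maps $\cS$ to a classifier $\cA^{\cS}:\cX\to\{-1,1\}$ that need not belong to $\cH$. We study
\[
\mm(\nmaj,\nmin,L)=\inf_{\cA}\ \sup_{(\pmaj,\pmin)\in\cP(L)}\Big\{\E\,R(\cA^{\cS})-\inf_{h\in\cH}R(h)\Big\}
\]
and compare it with
\[
\Rate=\min\Big\{1,\ \inf_{0<r\le\rho}\Big(\frac{\capa(r)}{\nmin}+rL\Big)\Big\}.
\]

\begin{theorem}\label{t:lower}
For every class $\cH$, all sample sizes and every $L\in[0,1/2]$,
\[
\mm(\nmaj,\nmin,L)\ge c\,\Rate-\frac{C}{\nmin}.
\]
\end{theorem}

The proof is in Appendix~\ref{a:lower}. Suppose that $\cH$ can memorize $k$ minority points hidden among $\rho k$ majority points. If the minority sample misses most of the former, then the majority sample misses most of the latter, and the unseen points look alike. The difficulty is that $\cH$ fits the random labels only approximately. We must delete the points that it gets wrong, and the deletions can leak information about the other labels. A change of measure bounds this leak by a small multiple of $k$, which is too little to find the unseen minority points.

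Noise enters through a variant of this construction at a ratio $r$. We fill the holes that the minority points leave in the majority distribution. This costs noise equal to about a $1/r$ fraction of the risk, and afterwards the majority distribution carries no information at all.

\section{Upper bounds on the excess risk for the relabeled boosting estimator}

Our estimator has two parameters, a ratio $r\in[1,\rho]$ and a number of rounds $1\le T\le\nmin$. Let $p=1/(1+r)$ and $M=\lfloor\nmin/(2pT)\rfloor\ge1$.

\paragraph{Partial undersampling procedure.} Form a stream of examples by repeatedly taking an unused minority example with probability $p$, and an unused majority example otherwise. If either supply runs out, the estimator returns an arbitrary classifier.

\paragraph{Relabeled boosting estimator.} Start from the score $F_0=0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Take the next $M-1$ examples of the stream. Keep each $(x,y)$ independently with probability
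\[
w_t(x,y)=\frac1{1+e^{z_t(x,y)}},\qquad\text{where}\quad z_t(x,y)=yF_t(x)+\frac{T/2-t}{512}.
\]
\item Draw $J$ uniformly from $\{0,\dots,M-1\}$. Give a fresh $r$-random label to each kept example that was among the first $J$ taken. Let $Z_t$ be the resulting sequence of kept examples.
\item Set
\[
g_t(x)=\Err\big(Z_t,(x,-1)\big)-\Err\big(Z_t,(x,1)\big),\qquad F_{t+1}=F_t+\tfrac1{32}\big(g_t-\tfrac18\big).
\]
\end{enumerate}
The output is $\cA_{\mathsf{RB}}^{\cS}=\operatorname{sign}(F_T)$, with ties broken arbitrarily.

\begin{theorem}\label{t:upper}
For every class $\cH$ and every $(\pmaj,\pmin)\in\cP(L)$,
\[
\E\,R(\cA_{\mathsf{RB}}^{\cS})\le C\Big(\frac{T\,(\capa(r)+1)}{\nmin}+rL+e^{-T/1024}\Big).
\]
\end{theorem}

We prove this in Appendix~\ref{a:upper}. The true labels can be fit and random labels cannot, so randomizing one more label must raise $\Err$ on average. That average increase is proportional to the correlation of $g_t$ with the label under the \emph{balanced} distribution, weighted by $w_t$.

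The estimator need not know $L$ or the capacity. One can take $T\asymp\log\nmin$ and select $r$ among the powers of two on held-out data. By \eqref{e:select} below, this changes the constant and adds $C\log\log(4\rho)/\nmin$ to the bound.

When the best ratio is below one, plain undersampling suffices. Combining the two cases gives our characterization.

\begin{theorem}\label{t:main}
For every class $\cH$, all sample sizes and every $L\in[0,1/2]$,
\[
c\,\Rate-\frac C{\nmin}\ \le\ \mm(\nmaj,\nmin,L)\ \le\ C\Big(\Rate+\frac1{\nmin}\Big)\log\nmin .
\]
\end{theorem}

The best undersampling algorithm corresponds to $\rho=1$, where $\Rate\asymp\min\{1,d/\nmin+\sqrt{Ld/\nmin}\}$. We draw three conclusions.
\begin{itemize}
\item Let $L=0$ and fix a small target risk. Theorem~\ref{t:lower}, and Theorem~\ref{t:upper} with constant $T$, show that the number of minority samples needed at ratio $\rho$ is of order $\capa(\rho)+1$. So undersampling is optimal up to constants if and only if $\capa(\rho)+1\asymp d$.
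\item A ratio $r>1+\capa(1)/(L\nmin)$ is worse than $r=1$. Hence $\Rate$ is unchanged if we discard all but $\nmin+Cd/L$ majority samples.
\item If $L\ge d/\nmin$, then $\mm\ge c\sqrt{Ld/\nmin}$ for every $\nmaj$ (Lemma~\ref{l:assouad}). Undersampling is then optimal up to the logarithm for every class.
\end{itemize}

For balanced noiseless data the minimax risk is of order $d/\nmin$, with no logarithm \cite{HLW94}. Under imbalance the logarithm can be real.

\begin{theorem}\label{t:log}
For every $\nmin\ge4$ there are a class $\cH$ of $\pm1$-valued hypotheses and a ratio $\rho$ such that $\capa(\rho)\le C$ and $\mm(\rho\nmin,\nmin,0)\ge c\log(\nmin)/\nmin$.
\end{theorem}

Theorems~\ref{t:main} and~\ref{t:log} are also proved in Appendix~\ref{a:upper}. The classes of Section~\ref{s:smooth} attain the lower bound in Theorem~\ref{t:main}, so neither side can be improved in general.

\section{Majority sample dependence in smooth and linear models}

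A real-valued score $f$ and a margin $\gamma>0$ define a hypothesis $h_f$, equal to $\operatorname{sign}f(x)$ when $|f(x)|\ge\gamma$ and to $\star$ otherwise. The proofs for this section are in Appendix~\ref{a:examples}.

\subsection{Smooth and kernel classifiers}\label{s:smooth}

Let $\cX=[0,1]^D$, $1\le q\le\infty$ and $\beta>D/q$. Let $W^{\beta,q}$ be the Sobolev--Slobodeckij space, which for $q=\infty$ is the H\"older space of smoothness $\beta$. We use the norm $\|f\|=\|f\|_{L_q}+|f|_{\cX}$, where $|f|_Q$ is the seminorm of order $\beta$ on a cube $Q$. An equivalent norm changes only the constants below. Take $\cH=\{h_f:\|f\|\le1\}$, and put
\[
K=\gamma^{-D/\beta},\qquad\theta=\frac{\min\{2,\ \beta-D/q\}}{\beta}.
\]

\begin{theorem}\label{t:smooth}
Suppose that $q=\infty$ or $\beta-D/q\ne2$. For all $\gamma\le\gamma_0$, all sample sizes and all $r\ge1$,
\[
\mm(\nmaj,\nmin,0)\asymp\min\Big\{1,\ \frac{K}{\nmin^{1-\theta}\,\nmaj^{\theta}},\ \frac{K^{1/\theta}}{\nmaj}\Big\}
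\qquad\text{and}\qquad 1+\capa(r)\asymp1+Kr^{-\theta}.
\]
Here $\gamma_0>0$ and the implied constants depend only on $\beta$, $q$ and $D$.
\end{theorem}

Undersampling achieves only $\min\{1,K/\nmin\}$. For Lipschitz scores $\theta=1$, and the minimax risk depends on $\nmaj$ alone, in contrast with the noisy Lipschitz model of \cite{CHH22}. The case $q=2$ covers Mat\'ern kernels. For the Laplace kernel $\beta=(D+1)/2$ and $\theta=1/(D+1)$, so the advantage over undersampling fades as the dimension grows.

The exponent reflects two ways to isolate a point from neighbors at distance $\delta$. A narrow bump creates a gap of $\delta^{\beta-D/q}$, and the tip of a paraboloid creates a gap of $\delta^2$. The upper bound shows that no arrangement of points does better.

With noise, Theorem~\ref{t:main} gives the excess risk
\[
\frac{K}{\nmin^{1-\theta}\nmaj^{\theta}}+L^{\frac\theta{1+\theta}}\Big(\frac K{\nmin}\Big)^{\frac1{1+\theta}}+\sqrt{\frac{LK}{\nmin}}
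\]
up to a logarithmic factor, whenever this quantity lies between $C/\nmin$ and $1$.

\subsection{Linear classifiers}

Now let $\cX$ be the unit ball of $\mathbb R^D$, and let $\cH$ consist of the $h_f$ with $f(x)=\langle w,x\rangle+b$, $\|w\|_2\le1$ and $|b|\le1$.

\begin{theorem}\label{t:linear}
For all $D\ge1$, $\gamma\in(0,1]$ and $r\ge1$, with $\lambda=\log 2r$,
\[
1+\capa(r)\asymp1+\min\Big\{D,\ \frac D\lambda\log\Big(1+\frac\lambda{D\gamma^2}\Big)\Big\}.
\]
\end{theorem}

If $D\gamma^2\ge\log2\rho$, the right side is of order $\gamma^{-2}$ at both $r=1$ and $r=\rho$. So in high dimension undersampling is nearly optimal even on separable data, unless the imbalance is exponential in $D\gamma^2$.

\section{Discussion}

The structure that lets a learner beat undersampling under label shift is an inability to memorize rare random labels. The decay of the capacity sets the rate of exchange between the two kinds of samples, and the noise level sets the point where the exchange stops.

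Some questions remain. The general characterization does not resolve risks below $1/\nmin$, although Theorem~\ref{t:smooth} does so for its classes. We do not treat the case $\beta-D/q=2$ with $q<\infty$, or group-covariate shift. Our estimator needs exact minimal training errors, which can be hard to compute, and it would be useful to know whether the training loss of a practical optimizer can replace them.

\appendix

\section{Technical tools}

In all proofs we write $n=\nmin$. We use three standard facts.
\begin{itemize}
\item By tossing fair coins, $n$ samples from each class yield $n$ independent draws from $\ptest$.
\item If $\hat f$ minimizes the empirical error among $N\ge2$ fixed classifiers $f_j$ on $n$ such draws, then the multiplicative Chernoff bound and a union bound give
\begin{equation}\label{e:select}
\E R(\hat f)\le2\min_jR(f_j)+C\log(N)/n.
\end{equation}
\item The Donsker--Varadhan inequality states that $\E_{\Pr}X\le\mathrm{KL}(\Pr\|\Pr_0)+\log\E_{\Pr_0}e^X$.
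\end{itemize}

We say that a class \emph{contains $k$ independent stars of size $s$} if there are $k$ disjoint blocks of $s$ points on which it realizes every $\pm1$ labeling with at most one $-1$ per block.

\begin{lemma}\label{l:cap}
(a) $\capa$ is nonincreasing. (b) $d/2\le\capa(1)\le Cd$. (c) If $\cH$ contains $k$ independent stars of size $s$, then $\capa(r)\ge\frac k8\min\{1,s/r\}$ for $r\ge1$.
\end{lemma}

\begin{proof}
(a) Let $r'\ge r\ge1$ and $p'=1/(1+r')$. Select each index independently with probability $p'/p$. Give the selected indices $r$-random labels and the others the label $1$. The resulting labels are $r'$-random. Deleting the unselected indices preserves the number of minority labels and does not increase $\Err$. Conditioning on the selection gives $\capa(r')\le\capa(r)$.

(b) A shattered set gives the lower bound. For the upper bound we count the labelings of $m\ge d$ points that have $\Err\le m/5$. There are at most $2^{0.73m}$ choices of the error set and $2^{m/5}$ labelings of it. By Sauer's lemma, its complement has at most $(em/d)^d$ labelings realized by $\cH$. For $m\ge Cd$ the product is at most $2^m/4$. Then $\E\Err\ge3m/20$, and the expectation in \eqref{e:cap} is negative. For smaller $m$ it is at most $m/2\le Cd$.

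(c) Keep $t=\min\{s,1+\lfloor1/(4p)\rfloor\}$ points of each block. A block with $j$ minority labels contributes at most $(j-1)_+\le\binom j2$ errors. So the expectation in \eqref{e:cap} is at least $kpt(1-2p(t-1))\ge kpt/2$. Finally, $pt\ge\min\{ps,1/4\}$ and $p\ge1/(2r)$.
\end{proof}

\section{Proof of Theorem~\ref{t:lower}}\label{a:lower}

Call a nonempty subclass $\cH'\subseteq\cH$ \emph{anchored} if there are points $x^+,x^-$ with $h(x^\pm)=\pm1$ for all $h\in\cH'$. These points will hold the unused probability mass in our hard instances. We write $\Err'$ for the minimal number of errors over $\cH'$. Given points $x_1,\dots,x_m$ with $r$-random labels $y$, we put $k=pm$ and $Y=\{i:y_i=-1\}$.

\begin{lemma}\label{l:anchor}
There is an absolute constant $C_0$ with the following property. If $r\ge1$ and $\capa(r)\ge C_0$, then there are an anchored subclass $\cH'$ and points $x_1,\dots,x_m$ with $k\ge\capa(r)/2$ and $\E\Err'\le k/3$.
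\end{lemma}

\begin{proof}
Choose points with $k-4\E\Err\ge\capa(r)/2$. Then $k\ge\capa(r)/2$ and $\E\Err\le k/4$. For any nonempty class, changing one label changes the minimal error count by at most one. By the Efron--Stein inequality, this count has variance at most $k$.

Let $B$ be the error set of a best hypothesis for $y$. For large $C_0$, Chebyshev's inequality shows that the event $\cE=\{|B|\le0.3k,\ 0.9k\le|Y|\le1.1k\}$ has probability at least $1/2$. On $\cE$ we have $|Y\setminus B|\ge0.6k$ and $|Y^c\setminus B|\ge m-1.4k\ge0.3m$. Averaging over pairs of indices, we find $i\ne j$ with
\[
\Pr(\cE,\ i\in Y\setminus B,\ j\in Y^c\setminus B)\ge0.09\,km/m^2=0.09p.
\]
Let $\cH'=\{h\in\cH:h(x_i)=-1,\ h(x_j)=1\}$. Conditionally on $y_i=-1$ and $y_j=1$, we have $\Err'\le0.3k$ with probability at least $0.09$. Resampling these two labels gives $\Pr(\Err'\le0.3k+2)\ge0.09$. Chebyshev's inequality now yields $\E\Err'\le0.3k+2+4\sqrt k\le k/3$.
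\end{proof}

The next lemma turns approximate memorization into hardness.

\begin{lemma}\label{l:hard}
Let $r\ge1$, let $\cH'$ be anchored, and let $x_1,\dots,x_m$ satisfy $\E\Err'\le k/3$. Let $0<\eps\le\min\{1,k/n\}/128$. For an absolute constant $C_1\ge1$:
\begin{enumerate}
\item[(i)] If $r\ge\rho$, then $\mm(\nmaj,n,0)\ge\eps/128$.
\item[(ii)] If $k\ge1$ and $L\ge C_1\eps/r$, then $\mm(\nmaj,n,L)\ge\eps/256-C_1\eps/r$ for every $\nmaj$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\delta=1/128$ and $a=\eps/k$, so that $an\le\delta$ and $ak\le\delta$.

\textbf{The hard instances.} For an index set $I$, define a distribution $\mathsf Q(I,t,x^\circ)$ as follows. Mark each index of $I$ independently with probability $t$. Return $x_i$ for a uniformly chosen marked index $i$, or return $x^\circ$ if none is marked. Each index of $I$ is chosen with probability between $t(1-t|I|)$ and $t$.

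Draw $r$-random labels $y$. Let $h_y$ be a best hypothesis in $\cH'$, and let $B$ be its error set. Put $A=Y\setminus B$. Put $A'=Y^c\setminus B$ in case (i) and $A'=\{1,\dots,m\}$ in case (ii). Define
\[
\pmin=\mathsf Q(A,a,x^-),\qquad\pmaj=\mathsf Q(A',pa,x^+).
\]
Then $R(h_y)=0$ in case (i), and $R(h_y)\le pa|Y\cup B|$ in case (ii).

Fix an algorithm and let $G=\{i:\cA^\cS(x_i)=-1\}$. Since $pam=ak\le1/2$,
\begin{equation}\label{e:risk}
2R(\cA^\cS)\ge\frac a8\,\Xi-a^2|Y|^2,\qquad\text{where}\quad\Xi=|A\setminus G|+4p|A'\cap G|.
\end{equation}
Also $a^2\E|Y|^2\le a^2k(1+k)\le\eps/64$.

\textbf{What the sample reveals.} Let $U$ contain each index outside $B$ independently with probability $\delta$. We claim that $\cS$ can be simulated from $U$ and the labels $y_U$ alone.

In case (i), the patterns of marks that different indices receive over all draws are independent given $y$. For $i\notin B$, the law of the pattern depends only on $y_i$. The pattern is nonempty with a probability $\pi_{y_i}\le\delta$, because $na\le\delta$ and $\nmaj pa\le\delta$. So we may give each $i\in U$, with probability $\pi_{y_i}/\delta$, a pattern drawn conditionally on being nonempty, and leave all other patterns empty. This reproduces the marks, and hence the sample. In case (ii) the same argument applies to the minority sample, and the majority sample is independent of $y$. In both cases $G$ is a randomized function of $(U,y_U)$.

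\textbf{Change of measure.} Let $\Pr$ be the law of $(y,U,G)$. Let $\Pr_0$ be the law obtained when $U$ instead contains each of the $m$ indices with probability $\delta$, independently of $y$, and $G$ is generated by the same rule. Given $y$, the law of $U$ under $\Pr$ is its law under $\Pr_0$ conditioned on avoiding $B$. Therefore
\[
\mathrm{KL}(\Pr\|\Pr_0)=\E|B|\log\frac1{1-\delta}\le\delta k.
\]
Under $\Pr_0$, the labels outside $U$ are independent and $r$-random given $(U,y_U,G)$. For $p\le1/2$,
\[
pe^{1/4}+(1-p)e^{-p}\le1+0.29p-p(1-p)(1-p/2)\le1.
\]
So $X=\frac14|(G\cap Y)\setminus U|-p|G\setminus(Y\cup U)|$ satisfies $\E_{\Pr_0}e^X\le1$, and the Donsker--Varadhan inequality gives $\E X\le\delta k$. Since $\E|Y\cap U|\le\delta k$, we obtain
\[
\E|G\cap Y|\le4p\,\E|G\setminus Y|+5\delta k.
\]

\textbf{Conclusion.} We have $|A\setminus G|\ge|Y|-|B\cap Y|-|G\cap Y|$ and $4p|A'\cap G|\ge4p|G\setminus Y|-2|B\setminus Y|$. Hence
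\[
\E\Xi\ge k-2\E|B|-5\delta k\ge k/4.
\]
By \eqref{e:risk}, $\E R(\cA^\cS)\ge\eps/128$, which proves (i).

For (ii), let $\cE=\{|Y\cup B|\le C_1k\}$. On this event $R(h_y)\le C_1\eps/r$, so the instance lies in $\cP(L)$. Markov's inequality gives $\Pr(\cE^c)\le2/C_1$. Since $\Xi\le|Y|+4k$ and $k\ge1$, Cauchy--Schwarz gives $\E[\Xi\mathbf 1_{\cE^c}]\le6k\sqrt{2/C_1}$. For large $C_1$, \eqref{e:risk} then yields $\E[R(\cA^\cS)\mathbf 1_\cE]\ge\eps/256$. Some instance in $\cE$ therefore has expected risk at least $\eps/256$. Subtracting $R(h_y)$ proves (ii).
\end{proof}

For large noise we adapt the usual hypercube construction \cite{DL95}, holding the majority distribution fixed.

\begin{lemma}\label{l:assouad}
For every $\nmaj$, we have $\mm(\nmaj,n,L)\ge c\min\{L,\sqrt{Ld/n}\}$.
\end{lemma}

\begin{proof}
Take shattered points $x^+,x^-,x_1,\dots,x_m$ with $m=d-2$. Point masses at $x^\pm$ show that $\mm\ge0$, so assume $L>0$. Let $b=L/m$ and $\Delta=\min\{1/2,(32nb)^{-1/2}\}$. For $v\in\{-1,1\}^m$, give $x_i$ mass $b$ under $\pmaj$ and mass $b(1+v_i\Delta)$ under $\pmin$. Put the remaining masses, which are at least $1/4$, on $x^+$ and $x^-$ respectively.

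The Bayes classifier agrees with a member of $\cH$ on these points, and its risk is at most $L$. Each disagreement with it at an $x_i$ costs $b\Delta/2$. Flipping $v_i$ changes $\pmin$ by at most $(2b\Delta)^2(2/b+4)\le16b\Delta^2$ in $\chi^2$ divergence. By Pinsker's inequality, it changes the law of $\cS$ by at most $1/2$ in total variation. So for uniform $v$, each disagreement has probability at least $1/4$, and the excess risk is at least $L\Delta/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Let $\eps=\Rate/2$. Since $\mm\ge0$, we may assume that $\eps\ge C_0/n$. Let $r=\min\{\rho,\eps/L\}$, with $r=\rho$ if $L=0$. As $rL\le\eps$, the definition of $\Rate$ gives $\capa(r)\ge n\eps\ge C_0$.

If $r=\rho$, apply Lemma~\ref{l:anchor} and then Lemma~\ref{l:hard}(i), with $\eps/256$ in place of $\eps$. If $r=\eps/L\ge512C_1$, apply Lemma~\ref{l:anchor} and then Lemma~\ref{l:hard}(ii), with $\eps/(256C_1)$ in place of $\eps$. In both cases $\mm\ge c\eps$.

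In the remaining case $r=\eps/L<512C_1$. Then $\eps\le CL$, and by Lemma~\ref{l:cap},
\[
\eps^2=\eps rL\le r\,\capa(r)L/n\le CdL/n.
\]
Lemma~\ref{l:assouad} again gives $\mm\ge c\eps$.
\end{proof}

\section{Proofs of the upper bounds and their sharpness}\label{a:upper}

\subsection{Proof of Theorem~\ref{t:upper}}

In expectation the estimator uses at most $n/2$ minority examples and at most $\nmaj/2$ majority examples. By Chernoff's bound a supply runs out with probability at most $2e^{-n/6}\le C/n$. We may therefore analyze an unlimited i.i.d.\ stream. Below, $\Etest$ denotes expectation over $(x,y)\sim\ptest$.

\begin{lemma}\label{l:weak}
Let $\eps_0=T\capa(r)/n+2rL$. Conditionally on $F_t$,
\[
\E\,\Etest\big[w_t(x,y)\,y\,(g_t(x)-\tfrac18)\big]\ge\tfrac18\Etest[w_t]-\eps_0.
\]
\end{lemma}

\begin{proof}
Let $W_+=\E_{\pmaj}w_t(x,1)$ and $W_-=\E_{\pmin}w_t(x,-1)$. Take $M$ stream examples, keep each with probability $w_t$, and then randomize the labels of those kept among the first $j$. Let $\psi_j$ be the expected value of $\Err$ on the kept examples.

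The stream distribution is at most $2(1-p)\ptest$, so comparison with a hypothesis of risk at most $L$ gives $\psi_0\le2(1-p)ML$. When $j=M$, the labels are $r$-random given the kept points, and the expected number of these points is at least $(1-p)MW_+$. By \eqref{e:cap},
\[
\psi_M\ge\tfrac14\big(p(1-p)MW_+-\capa(r)\big).
\]

The experiments defining $\psi_j$ and $\psi_{j+1}$ differ only in example $j+1$. The other examples are distributed as $Z_t$ given $J=j$. Moreover $\Err(Z_t,(x,y))=\Err(Z_t,(x,1))+g_t(x)\mathbf 1(y=-1)$. Thus, for an independent stream example $(x,y)$,
\begin{align*}
\psi_{j+1}-\psi_j&=\E\big[w_t(x,y)\,g_t(x)\,(p-\mathbf 1(y=-1))\ \big|\ J=j\big]\\
&=2p(1-p)\,\E\big[\Etest[w_t\,y\,g_t]\ \big|\ J=j\big].
\end{align*}
Summing over $j$, and using $1-p\ge1/2$ and $M\ge n/(4pT)$, we get
\[
\E\,\Etest[w_t\,y\,g_t]=\frac{\psi_M-\psi_0}{2p(1-p)M}\ge\frac{W_+}8-\frac{\capa(r)}{4pM}-\frac Lp\ge\frac{W_+}8-\eps_0.
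\]
Subtracting $\frac18\Etest[w_ty]=(W_+-W_-)/16$ leaves $(W_++W_-)/16-\eps_0$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Let $\ell(z)=\log(1+e^{-z})$ and $w(z)=-\ell'(z)=1/(1+e^z)$. Since $\ell''\le w$ and $w(z+u)\le e^{|u|}w(z)$,
\[
\ell(z+u)\le\ell(z)-uw(z)+u^2w(z)\qquad\text{for }|u|\le1/2.
\]
Let $\Phi_t=\Etest\,\ell(z_t)$. The increment $u=z_{t+1}-z_t=\frac1{32}y(g_t-\frac18)-\frac1{512}$ satisfies $u^2\le1/512$, because $|g_t|\le1$. By Lemma~\ref{l:weak},
\[
\E[\Phi_{t+1}\mid F_t]\le\Phi_t+\Big(-\frac1{256}+\frac1{512}+\frac1{512}\Big)\Etest[w_t]+\frac{\eps_0}{32}=\Phi_t+\frac{\eps_0}{32}.
\]
Initially $\Phi_0=\ell(T/1024)\le e^{-T/1024}$. A point misclassified by the output has $z_T\le-T/1024$, and so $\ell(z_T)\ge T/1024$. Therefore
\[
\E R(\cA_{\mathsf{RB}}^\cS)\le\frac{1024}T\,\E\Phi_T\le1024\,e^{-T/1024}+32\eps_0.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

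For large noise we use the compression argument of \cite{AHHM21}, which we include for completeness.

\begin{lemma}\label{l:under}
Some undersampling algorithm has expected excess risk at most $C(\sqrt{L\Lambda/n}+\Lambda/n)$ on $\cP(L)$, where $\Lambda=d\log^2n$.
\end{lemma}

\begin{proof}
Form $n$ draws from $\ptest$, with empirical risk $\hat R$. Let $Z$ be the examples that an empirical minimizer $\hat h\in\cH$ labels correctly. On any distribution that a member of $\cH$ fits perfectly, the one-inclusion predictor trained on $m$ examples has expected error $O(d/m)$ \cite{HLW94,AHHM21}. So for each distribution on $Z$, some tuple of $O(d)$ examples yields error at most $1/3$. By boosting \cite{Fre95}, a majority vote $\hat f$ of $O(\log n)$ such predictors is correct on all of $Z$.

Thus $\hat R(\hat f)\le\hat R(\hat h)$, and $\hat f$ is a fixed function of a tuple of $\kappa=O(d\log n)$ examples. For each of the $n^\kappa$ index tuples, apply Chernoff's bound to the remaining examples. With probability at least $1-1/n$,
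\[
nR(\hat f)\le n\hat R(\hat f)+\kappa+\sqrt{2nR(\hat f)(\kappa+1)\log n}.
\]
On this event $R(\hat f)\le\hat R(\hat h)+C\big((\hat R(\hat h)\Lambda/n)^{1/2}+\Lambda/n\big)$. Take expectations, using Jensen's inequality and $\E\hat R(\hat h)\le\inf_hR(h)\le L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The lower bound is Theorem~\ref{t:lower}. For the upper bound we may assume that $n$ is large, since $\mm\le1$. It suffices to show that
\[
\mm\le C\Big(\frac{\capa(r)+1}n+rL\Big)\log n\qquad\text{for each }0<r\le\rho.
\]
For $r\ge1$ this is Theorem~\ref{t:upper} with $T=\lceil1024\log n\rceil$. For $r<1$ the expression in parentheses is at least $c(d/n+\sqrt{Ld/n})$. If $L\ge\Lambda/n$, Lemma~\ref{l:under} gives the claim. Otherwise $L\le\sqrt{Ld/n}\,\log n$, and Theorem~\ref{t:upper} with ratio $1$ gives $\mm\le C(L+d\log(n)/n)$, which suffices.
\end{proof}

\subsection{Proof of Theorem~\ref{t:log}}

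Equip $\cX=\mathbb F_2^{2N}$ with a nondegenerate alternating form $\langle\cdot,\cdot\rangle$. Let $\cH$ consist of the $\pm1$ classifiers whose points with label $-1$ are pairwise orthogonal. Let $\rho=2^N$. We keep $n$ fixed and let $N\to\infty$.

\textbf{The capacity.} Fix $m$ points with $\rho$-random labels, and let $k=pm$. A hypothesis that predicts $-1$ on the index set $G$ makes $|Y|-(|G\cap Y|-|G\setminus Y|)$ errors. We bound the largest value of the term in parentheses.

A point of multiplicity $t\ge2$ with $j$ minority labels contributes at most $(2j-t)_+\le j(j-1)/(t-1)$, which has mean $tp^2$. Together such points contribute at most $pk$ in expectation. The set $I$ of points of multiplicity one contributes at most $\omega$, the largest number of pairwise orthogonal points of $I$ with label $-1$.

Let $H$ be the matrix $((-1)^{\langle u,v\rangle})_{u,v\in I}$, and let $H_Y$ be its restriction to the points with label $-1$. Then $H_Y$ has an all-ones block of size $\omega$, so $\omega^4\le\operatorname{tr}H_Y^4$. Also $H$ is a submatrix of a Hadamard matrix of order $4^N$, so $\operatorname{tr}H^4\le4^Nm^2$. Expanding the trace and separating the $4$-tuples with a repeated entry,
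\[
\E\omega^4\le p^4\operatorname{tr}H^4+C(k+k^2+k^3)\le C(1+k^3).
\]
The expectation in \eqref{e:cap} is therefore at most $C(1+k^{3/4})+4pk-3k$, which is bounded by an absolute constant.

\textbf{The risk.} Let $j=\lfloor\frac12\log_2n\rfloor$ and $\eps=j/(2n)$, so that $\eps\le2^{-j}$. Let $V$ be uniform among the subspaces of dimension $\lfloor N/2\rfloor$ on which the form vanishes. Let $\pmin$ return $0$ with probability $1-\eps$, and a uniform element of $V$ otherwise. Let $\pmaj$ be uniform on $\cX\setminus V$. This pair lies in $\cP(0)$. Since $\nmaj|V|/|\cX|\to0$, replacing $\pmaj$ by the uniform distribution on $\cX$ changes the expected risk of any algorithm by $o(1)$.

With probability at least $1/2$, at most $j$ minority draws use $V$. Reveal these draws to the learner, and let $V_0$ be their span. A fresh element of $V$ lies outside $V_0$ with probability $1-o(1)$. It is then uniform on $V_0^\perp\setminus V_0$, since by Witt's theorem the isometries fixing $V_0$ pointwise act transitively on this set. The set has uniform measure at least $2^{-j}-o(1)$. On it, $\pmaj$ and the posterior mean of $\pmin$ therefore overlap in mass at least $\eps-o(1)$. Any classifier then has conditional expected risk at least $\eps/2-o(1)$. Hence $\mm\ge\eps/4-o(1)$, and a large $N$ proves the theorem.\qed

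\section{Proofs for smooth and linear models}\label{a:examples}

\subsection{Proof of Theorem~\ref{t:smooth}}

Here constants may depend on $\beta,q,D$. Write $\sigma=\beta-D/q$ and $\alpha=\min\{2,\sigma\}=\theta\beta$.

The \emph{star number} of a class is the largest $s$ for which there are points $x_1,\dots,x_s$ and hypotheses $h_1,\dots,h_s$ with $h_i(x_i)=-1$ and $h_i(x_j)=1$ for $j\ne i$. To avoid the logarithm in Theorem~\ref{t:main}, we split $\cH$ into pieces with small star number. The minority sample is needed only to choose a piece.

\begin{lemma}\label{l:pieces}
If $\cH$ is a union of $N$ classes $\cH_j$ with star number at most $s$, then
\[
\mm(\nmaj,n,0)\le C\Big(\frac{\log N}n+\frac s{\nmaj}\Big).
\]
\end{lemma}

\begin{proof}
Let $\cS_1$ be the first $\lceil\nmaj/2\rceil$ majority points. Let $f_j(x)=-1$ exactly when some $h\in\cH_j$ equals $-1$ at $x$ and $1$ on $\cS_1$. This is the closure rule of \cite{Nat87}. Among $|\cS_1|+1$ majority points, those labeled $-1$ by the rule built from the others form a star. By exchangeability, $\E\,\pmaj(f_j=-1)\le2s/\nmaj$.

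If $\cH_j$ contains a hypothesis of zero risk, then almost surely $\pmin(f_j=1)=0$. This proves the case $N=1$. For $N\ge2$, select among the $f_j$ using the remaining data, and apply \eqref{e:select}.
\end{proof}

\begin{lemma}\label{l:minty}
Let $A\ge\gamma$. Suppose that $x_1,\dots,x_s\in[0,1]^D$ and $g_1,\dots,g_s$ satisfy $\|g_i\|\le A$ and
\[
(g_i-g_j)(x_j)-(g_i-g_j)(x_i)\ge4\gamma\qquad\text{for all }i\ne j.
\]
Then $s\le C(A/\gamma)^{D/\alpha}$.
\end{lemma}

\begin{proof}
For each $\delta\in(0,1]$ there are functions $\tilde g_i$ with $\|g_i-\tilde g_i\|_\infty\le CA\delta^\alpha$ whose gradients are bounded by $\Lambda=CA\delta^{\alpha-2}$ and are $\Lambda$-Lipschitz. For $\alpha=2$ we can take $\tilde g_i=g_i$, by the Sobolev embedding. For $\alpha<2$, the embedding into the H\"older--Zygmund space of order $\alpha$ \cite{Tri83} gives an extension of $g_i$ to $\mathbb R^D$ that is bounded by $CA$ and has second differences at step $t$ at most $CA|t|^\alpha$. Convolution with a smooth even kernel of width $\delta$ gives the bounds on the error and on the second derivatives. The gradient bound follows by interpolation.

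Choose $\delta=c(\gamma/A)^{1/\alpha}$ so that the error is at most $\gamma/2$. Let $v_i=\nabla\tilde g_i(x_i)$ and $z_i=2x_i-v_i/\Lambda$. Taylor's theorem gives, for $i\ne j$,
\begin{align*}
2\gamma&\le\tilde g_i(x_j)-\tilde g_i(x_i)+\tilde g_j(x_i)-\tilde g_j(x_j)\le\langle v_j-v_i,x_i-x_j\rangle+\Lambda|x_i-x_j|^2\\
&=\Lambda\big(\langle z_i-z_j,x_i-x_j\rangle-|x_i-x_j|^2\big)\le\frac\Lambda4|z_i-z_j|^2.
\end{align*}
So the $z_i$ are $c\delta$-separated and lie in a ball of radius $C$. Hence $s\le C\delta^{-D}$.
\end{proof}

If $h_{f_1},\dots,h_{f_s}$ form a star, then the $f_i$ satisfy the displayed hypothesis of Lemma~\ref{l:minty}. That hypothesis is unchanged when we subtract a common function from all of them, which allows us to localize.

\begin{lemma}\label{l:split}
The class $\cH$ has star number at most $CK^{1/\theta}$. For each real $k\in[1,K]$, it is a union of at most $e^{Ck}$ classes with star number at most $Ck(K/k)^{1/\theta}$.
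\end{lemma}

\begin{proof}
The first claim is Lemma~\ref{l:minty} with $A=1$. For the second, let $A=k^{-\beta/D}\in[\gamma,1]$. Given $f$ with $\|f\|\le1$, start from $[0,1]^D$ and split a dyadic cube $Q$ of side $w$ whenever $w^\sigma|f|_Q>A$.

For $q<\infty$, the quantities $|f|_Q^q$ sum to at most one over disjoint cubes. So at most $\min\{2^{jD},(2^{-j\sigma}/A)^q\}$ cubes of side $2^{-j}$ are split. The two terms agree when $2^{jD}=k$, so the sum over $j$ is at most $Ck$. For $q=\infty$, no cube is split once $2^{jD}\ge k$. In both cases the final partition has at most $Ck$ cubes. Counting trees shows that there are at most $e^{Ck}$ such partitions.

By the entropy bound of Birman and Solomjak \cite{BS67}, the unit ball of $W^{\beta,q}$ is covered by $\exp(CA^{-D/\beta})=e^{Ck}$ sets of diameter at most $A$ in the supremum norm. Group together the functions that share a partition and a covering set.

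Consider a star with scores $f_i$ from one group, and keep only its points in one cube $Q$ of the partition. After rescaling $Q$ to the unit cube, each $f_i-f_1$ has supremum at most $A$ and seminorm at most $2A$. By Lemma~\ref{l:minty}, $Q$ holds at most $C(A/\gamma)^{D/\alpha}=C(K/k)^{1/\theta}$ points of the star. Summing over the cubes completes the proof.
\end{proof}

\begin{lemma}\label{l:construct}
For each $r\ge1$, some anchored subclass of $\cH$ has capacity at least $c\min\{Kr^{-\theta},K^{1/\theta}/r\}$ at ratio $r$.
\end{lemma}

\begin{proof}
For an integer $\ell\ge1$, let $\Gamma\subset[1/3,2/3]^D$ be a grid of $\ell^D$ points with spacing $\delta=1/(3\ell)$. For $z\in\Gamma$ define
\[
g_z(x)=\begin{cases}\delta^\alpha\,\phi((x-z)/\delta)&\text{if }\alpha<2,\\ \chi(x)\,(\delta^2-|x-z|^2)&\text{if }\alpha=2.\end{cases}
\]
Here $\phi$ is smooth, supported in the ball of radius $1/2$, and has $\phi(0)=1$. The cutoff $\chi$ is smooth, supported in $(0,1)^D$, and equal to one on $[1/3,2/3]^D$. Then $g_z(z)=\delta^\alpha$ and $g_z\le0$ on $\Gamma\setminus\{z\}$. The supremum of $|g_z|$ and its seminorm on $\mathbb R^D$ are at most $C$.

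Divide $\cX$ into $J^D$ cubes of side $1/J$, with $J\ge2$ and lower corners $x_Q$. Each carries a rescaled copy of $\Gamma$. For any subset of the cubes and any choices $z_Q\in\Gamma$, let
\[
f(x)=\gamma-c_1J^{-\beta}\sum_Qg_{z_Q}(J(x-x_Q)).
\]
The summands have disjoint supports, so $|f|_\cX\le Cc_1J^{-\beta}J^\sigma J^{D/q}=Cc_1$. Hence $\|f\|\le1$ for small $c_1$ and $\gamma_0$.

For a suitable $c_2$, the condition $J^D\ell^{D\theta}\le c_2K$ implies $c_1J^{-\beta}\delta^\alpha\ge2\gamma$. Then $h_f=-1$ at the chosen points, and $h_f=1$ at the other grid points and at the origin. Fixing the choice in one cube gives an anchored subclass with $J^D-1$ independent stars of size $\ell^D$.

Take the largest $\ell$ with $\ell^D\le\min\{r,(c_2K/2^D)^{1/\theta}\}$, and then the largest admissible $J$. For small $\gamma_0$ we have $\ell\ge1$ and $J\ge2$. Lemma~\ref{l:cap}(c) gives capacity at least $cK\ell^{D(1-\theta)}/r$, which is the claim.
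\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:smooth}]
Let $u=K^{1/\theta}/\rho$. The claimed risk is $\min\{1,u^\theta/n,u/n\}$. If $u\le1$, the upper bound follows from Lemma~\ref{l:pieces} with $N=1$ and the first part of Lemma~\ref{l:split}. If $u>1$, use the second part with $k=K\rho^{-\theta}=u^\theta$. The star numbers are then at most $Ck\rho$, so the risk is at most $Ck/n$.

The entropy bound at scale $\gamma$ shows that $d<\infty$, and Lemmas~\ref{l:cap} and~\ref{l:construct} show that $d\ge3$ for small $\gamma_0$. For the lower bound, take the subclass in Lemma~\ref{l:construct} with $r=\rho$. By \eqref{e:cap}, there are points with $pm\ge c\min\{u^\theta,u\}$ and $\E\Err'\le pm/4$. Lemma~\ref{l:hard}(i) gives the claim.

Lemma~\ref{l:construct} also gives the lower bound on $1+\capa(r)$. For the upper bound, take $\nmaj=\lfloor r\rfloor n$ with $n$ large. Theorem~\ref{t:lower} and the risk bound just proved give $c\,\capa(\lfloor r\rfloor)-C\le CKr^{-\theta}$, and $\capa(r)\le\capa(\lfloor r\rfloor)$.
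\end{proof}

\subsection{Proof of Theorem~\ref{t:linear}}

Write $t=\lambda/(D\gamma^2)$.

\textbf{Upper bound.} Since $d\le D+1$, Lemma~\ref{l:cap} gives $\capa(r)\le CD$. Now take $m$ points with $\E\Err\le pm/4$. It suffices to bound $pm$. Let $V$ be the parameter $(w,b)$ of a best hypothesis for $y$, plus independent Gaussian noise of variance $\tau^2=\gamma^2/(24\lambda)$ in each coordinate.

A point that was fit with margin $\gamma$ changes sign with probability at most $e^{-\gamma^2/(4\tau^2)}\le p/32$. So $V$ recovers $y$ with at most $0.3pm$ errors in expectation. Let $\mathsf h$ be the binary entropy. Fano's inequality for each coordinate and the capacity of the Gaussian channel give
\[
c\,pm\lambda\le m\big(\mathsf h(p)-\mathsf h(0.3p)\big)\le I(y;V)\le\frac{D+1}2\log\Big(1+\frac2{(D+1)\tau^2}\Big)\le CD\log(1+t).
\]

\textbf{Lower bound.} Let $k=\lfloor c_1\min\{D,(D/\lambda)\log(1+t)\}\rfloor$ for a small $c_1$. We may assume $k\ge1$. Put $\Delta=2\gamma\sqrt k$. Since $\log(1+t)\le t/\sqrt{1+t}$, we have $\Delta^2\le4c_1/\sqrt{1+t}$.

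Take $k$ orthogonal subspaces of dimension $D'=\lfloor D/k\rfloor$, so that $D'-1\ge D/(2k)$. By the volume bound for spherical packings, each contains a block of at least
\[
(c/\Delta)^{(D'-1)/2}\ge(1+t)^{D/(16k)}\ge e^{\lambda/(16c_1)}\ge r
\]
unit vectors with pairwise inner products at most $1-\Delta$. Choose at most one vector from each block, and let $v$ be the sum of the chosen vectors. The score $(1-\Delta/2-\langle v,x\rangle)/\sqrt k$ is admissible. It equals $-\gamma$ at the chosen vectors and is at least $\gamma$ at the others. So $\cH$ contains $k$ independent stars of size at least $r$, and Lemma~\ref{l:cap}(c) gives $\capa(r)\ge k/8$.\qed

\end{document}
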